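# On the sensitivity to noise of sparse representations in redundant tight frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuchs showed that a vector $x_o$ with $k<\frac12(1+1/M)$ non-zero components is recovered from $Ax_o$ by a linear program (basis pursuit) and by a parametrized quadratic program (the Lasso), $M$ being the coherence of $A$. We ask how much of this survives white Gaussian noise of variance $\sigma^2$ when $A$ is a unit-norm tight frame of dimension $(n,m)$. We let $n\to\infty$ with $m/n$ a positive power of $n$, $M=n^{-\mu}$, $0<\mu<1/2$, and $kM\to\kappa\in(0,1/2)$.

Put $c=\kappa/(1-\kappa)$. If $(m/n)^{c(2-c)}$ exceeds $Mn$ by a power of $n$, the worst-case $\ell_\infty$ error of the linear program is asymptotic to
$$\frac{\sigma Mn}{(1-2\kappa)\sqrt{2\log(m/n)}},$$
and guaranteed recovery by thresholding requires amplitudes twice as large. If it is smaller than $Mn$ by a power of $n$, the error is of lower order. For the quadratic program with parameter $h=O(\sigma\sqrt{\log n})$ we obtain the corresponding constant, and also the exact power of $n$ when $h\ge\sigma\sqrt{2\log(m/k)}$. At large enough redundancy, the customary choice $h=\sigma\sqrt{2\log m}$ still leaves a polynomially large error. The extremal dictionaries are unions of orthonormal bases.

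*Index terms*—Basis pursuit, coherence, Lasso, lower bounds, thresholding, tight frames.

## 1 Introduction

Let $A$ be a real $(n,m)$ matrix whose columns $a_j$ have unit norm and satisfy $|a_i^Ta_j|\le M$ for $i\ne j$. We observe $b=Ax_o+e$, where $x_o$ has at most $k$ non-zero components, and estimate $x_o$ by a minimum point $x^*$ of
$$\min_x\ \|x\|_1\quad\text{subject to}\quad Ax=b \tag{LP}$$
or of
$$\min_x\ \tfrac12\|Ax-b\|_2^2+h\|x\|_1,\qquad h>0. \tag{QP}$$
For $e=0$, Fuchs [1] proved that (LP) returns $x_o$, and that (QP) with small $h$ returns its signs, as soon as
$$k<\tfrac12\left(1+\tfrac1M\right). \tag{1}$$
For (LP) see also [2, 3]. Condition (1) is sharp [4], so the room for improvement lies in the noise. Two extensions to Gaussian noise are proposed at the end of [1]: thresholding the optimum of (LP), and solving (QP) with $h$ comparable to the standard deviation $\sigma$.

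When $h$ is a large enough multiple of $\sigma\sqrt{\log m}$ and (1) holds with a margin, the error of (QP) is $O(\sigma\sqrt{\log m})$ on each component; see [6, 7] and the related bounds in [5, 8]. The multiple that is required exceeds the customary value $\sqrt2$ of [9].

On the negative side, Bellec [10] gives lower bounds on the prediction error and identifies a critical parameter near $\sigma\sqrt{2\log(m/k)}$. Candès and Plan [11] exhibit an incoherent dictionary on which (QP) fails to denoise, but their vector violates (1).

For random matrices, (LP) is known to tolerate noise well [12–15], and thresholding can then be optimal in order [13]. For a fixed matrix, thresholding succeeds when $x_o$ is recoverable without noise and its amplitudes tend to infinity [16].

Below we find the worst case under (1) among tight frames, $AA^T=(m/n)I$. Tightness rules out the trivial instability due to small singular values of $A$. Assume that $m/n$ is a positive power of $n$, that $M=n^{-\mu}$ with $0<\mu<1/2$, and that $kM\to\kappa\in(0,1/2)$. Put $c=\kappa/(1-\kappa)$. The worst-case $\ell_\infty$ error $W$ of (LP) has a transition at $(m/n)^{c(2-c)}=Mn$. Above it,
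$$W\sim\frac{\sigma Mn}{(1-2\kappa)\sqrt{2\log(m/n)}}, \tag{2}$$
and below it $W$ is of lower order (Theorems 1 and 3, which also treat (QP)). The quantity (2) is much larger than $\|e\|_2$, and in our example an error of this size affects every non-zero component of $x_o$.

For (QP) with $\sigma\sqrt{2\log(m/k)}\le h=O(\sigma\sqrt{\log n})$, we show (Theorems 2 and 4) that
$$W=\sigma\, n^{o(1)}\min\Big\{Mn,\ 1+\frac mn\,e^{-(1-c)^2h^2/2\sigma^2}\Big\}. \tag{3}$$
Thus the error can be polynomially large well above the critical parameter of [10]. We know of no earlier lower bound of this kind for tight frames under (1).

The cause is the separating vector $d_o$ of [1]. In the presence of $x_o$, the effective price of a column $a_j$ is $1-a_j^Td_o$, which can be as low as $1-c$. Without noise it only matters that this price is positive. With noise, a vanishing fraction of cheap columns can take over the fitting of $e$, and their contributions add up coherently on the support of $x_o$.

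## 2 The worst-case error

We take $e\sim N(0,\sigma^2I)$ and regard (LP) as the case $h=0$. Put $\tau=\sqrt{2\log n}$. We fix $\lambda>0$, $0<\mu\le1/2$, $0<\kappa<1/2$ and $\eta\ge0$, and let $n\to\infty$ with $m=Ln$, $L$ an integer, and
$$L=n^{\lambda+o(1)},\quad M=n^{-\mu+o(1)},\quad \frac{M\sqrt n}{\tau}\to\infty,\quad kM\to\kappa,\quad \frac h{\sigma\tau}\to\eta. \tag{4}$$
These assumptions hold throughout. The third is automatic if $\mu<1/2$.

A pair $(A,x_o)$ is *admissible* if $A$ has unit columns and coherence at most $M$, $AA^T=LI$, and $\|x_o\|_0\le k$. We define $W$ as the supremum over admissible pairs of the median of $\max_{x^*}\|x^*-x_o\|_\infty$.

The results are expressed through
$$U=\frac{\sigma Mn}{(1-2\kappa)\tau},\qquad u_0=\sqrt\lambda,\qquad u_1=\frac{\sqrt{(\lambda+\mu-1)_+}}{1-c},$$
$$\Gamma=\max_{u_0\le u\le u_1}\frac{(u-\eta)_+}{u^2}\qquad(\Gamma=0\ \text{ if } u_1<u_0), \tag{5}$$
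$$\beta=\min\{1-\mu,\ (\lambda-(1-c)^2\eta^2)_+\}. \tag{6}$$
Some particular values are worth noting.

⋄ The value $\eta=0$ covers (LP) and any $h=O(\sigma)$. One has $u_0<u_1$ exactly when $\lambda c(2-c)>1-\mu$, and for $\eta=0$ this gives $\Gamma=1/\sqrt\lambda$.

⋄ The choice $h=\sigma\sqrt{2\log m}$ corresponds to $\eta^2=1+\lambda$. For every $\kappa$, it gives $\beta>0$ and $\Gamma>0$ once $\lambda$ is large.

⋄ One has $\beta=0$ exactly when $\eta\ge\sqrt\lambda/(1-c)$. This boundary corresponds to $h\sim\sigma\sqrt{2\log L}/(1-c)$.

In the proofs we take $\sigma=1$ and put $\Lambda=n/\tau$. All estimates hold for every minimum point $x^*$, with probability tending to one (w.h.p.). Those of Sections 3 to 5 are uniform over admissible pairs. We use freely that $\|e\|_2^2=(1+o(1))n$ and $\|A^Te\|_\infty=O(\tau)$ w.h.p.

## 3 Optimality conditions

This section collects standard consequences of optimality and coherence; compare [1, 4, 6, 7]. Let $S$ be the support of $x_o$, and set
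$$z=x^*-x_o,\qquad \Delta=\|x^*\|_1-\|x_o\|_1 .$$
For both programs there is a vector $d$ such that
$$Az=e-hd,\qquad \|A^Td\|_\infty\le1,\qquad d^TAx^*=\|x^*\|_1. \tag{7}$$
Since $d^TAx_o\le\|x_o\|_1$, it follows that
$$\|z_{S^c}\|_1-\|z_S\|_1\ \le\ \Delta\ \le\ d^TAz=d^Te-h\|d\|_2^2, \tag{8}$$
$$\|Az\|_2^2\le e^TAz-h\Delta. \tag{9}$$
By (7), $\|A^TAz\|_\infty=O(\tau)$, that is,
$$z_i=-\sum_{j\ne i}(a_i^Ta_j)z_j+O(\tau)\quad\text{for all } i. \tag{10}$$
By (8), $\|z\|_1\le\Delta+2k\|z\|_\infty$. Inserting this in (10) gives
$$(1-2kM)\|z\|_\infty\le M\Delta+O(\tau). \tag{11}$$

Let $d_o=A_S(A_S^TA_S)^{-1}\mathrm{sign}(x_{o,S})$ be the separating vector of [1], and put $c_j=a_j^Td_o$ for $j\notin S$. By diagonal dominance, $(A_S^TA_S)^{-1}$ has norm at most $1/(1-kM)$ on $\ell_\infty$. Hence $|c_j|\le c+o(1)$ and $\|d_o\|_2^2\le2k$. Tightness gives $\sum c_j^2\le2Lk$, so that
$$J_o=\{j\notin S:\ |c_j|>1/\tau\}\quad\text{satisfies}\quad |J_o|\le n^{\lambda+\mu+o(1)}. \tag{12}$$
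From $\Delta\ge\mathrm{sign}(x_{o,S})^Tz_S+\|z_{S^c}\|_1$ we get
$$\Delta\ge d_o^TAz+B,\qquad B=\sum_{j\notin S}(1-|c_j|)|z_j|. \tag{13}$$
Relations (9) and (13) give $\|Az\|_2\le\|e\|_2+h\|d_o\|_2$. Since $\sqrt{nk}=o(\Lambda)$, we conclude that
$$\|Az\|_2=O(\sqrt n),\qquad B\le\Delta+o(\Lambda). \tag{14}$$

## 4 The cost of fitting the noise

We use two classical facts about a standard Gaussian vector.

⋄ A 1-Lipschitz function of it exceeds its mean by $s$ with probability at most $e^{-s^2/2}$, and the same bound holds for the lower tail [17].

⋄ The probability of an intersection of symmetric slabs is at least the product of their probabilities (Šidák [18]).

The first lemma extends to incoherent tight frames a bound that is familiar for Gaussian matrices.

**Lemma 1:** W.h.p., every $d$ with $\|A^Td\|_\infty\le1$ satisfies $\|d\|_2\le\sqrt n$ and $|d^Te|\le(1/u_0+o(1))\Lambda$.

*Proof:* The first claim follows from $L\|d\|_2^2=\|A^Td\|_2^2\le m$.

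For the second, fix $0<\alpha<u_0$. Put $s=\alpha\tau$, $\varphi=e^{-s^2/2}/\sqrt{2\pi}$ and $\psi(\cdot)=\mathrm{sign}(\cdot)\,1_{\{|\cdot|>s\}}$. For $Z$ standard normal, $\mathbb E\,Z\psi(Z)=2\varphi$ and $\mathbb E\,\psi(Z)^2\le2\varphi/s$. The vector $x$ with components $x_j=\psi(a_j^Te)/(2L\varphi)$ therefore satisfies
$$\mathbb E\|x\|_1\le n/s,\qquad \mathbb E\,e^TAx=n .$$

Let $H(r)=\mathbb E\,\psi(Z)\psi(Z')$ for standard normals with correlation $r$. Then $H(0)=0$. The derivative in $r$ of a bivariate normal distribution function is its density [19]. Hence, for $|r|\le M$,
$$H'(r)=\frac{e^{-s^2/(1+r)}+e^{-s^2/(1-r)}}{\pi\sqrt{1-r^2}}=4\varphi^2\big(1+O(M\tau^2)\big).$$
Separating the diagonal terms and using $\sum_{i,j}(a_i^Ta_j)^2=L^2n$, we find
$$\mathbb E\|Ax\|_2^2\le\frac n{2L\varphi s}+n\big(1+O(M\tau^2)\big).$$
Since $L\varphi=n^{\lambda-\alpha^2+o(1)}$, this gives $\mathbb E\|Ax-e\|_2^2\le n^{1-\delta}$ for some $\delta>0$.

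Let $F(e)=\max\{d^Te:\|A^Td\|_\infty\le1\}$. One has $F(e)\le\|x\|_1+\sqrt n\,\|Ax-e\|_2$, so $\mathbb EF\le(1/\alpha+o(1))\Lambda$. Moreover $F$ is $\sqrt n$-Lipschitz and $\sqrt n=o(\Lambda)$. We apply concentration and let $\alpha\uparrow u_0$. □

For the vector $d$ of (7), define
$$t=d^Te/\Lambda,\qquad\rho=1-\eta t .$$
Lemma 1, (7), (8) and the inequality $\|d\|_2\ge|d^Te|/\|e\|_2$ yield
$$|t|\le1/u_0+o(1),\qquad e^TAz=(\rho+o(1))\,n,\qquad\Delta\le(t\rho+o(1))\Lambda. \tag{15}$$
Thus $\rho$ is the fraction of the noise that is fitted. With (11) we also obtain
$$\|z\|_\infty=O(M\Lambda),\qquad\|z\|_1=O(\Lambda). \tag{16}$$

The next lemma bounds the cost of the fit from below. This use of Šidák's inequality goes back to Gluskin [20].

**Lemma 2:** Let $\omega_j$, $j\notin S$, be weights that do not depend on $e$ and are bounded below by a constant $\omega>0$. Put $D=\sum_{j\notin S}n^{-\omega_j^2}$. With probability at least $1-m^{-2}$, one can write $e=w+r$ with
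$$A_S^Tw=0,\qquad|a_j^Tw|\le\omega_j\tau\ \ (j\notin S),\qquad\|r\|_2\le2\sqrt D+\sqrt k+2\sqrt{\log m}.$$
If $D\le n^{1+o(1)}$, then w.h.p.
$$\sum_{j\notin S}\omega_j|z_j|\ge(\rho_+-o(1))\Lambda. \tag{17}$$
This holds simultaneously for any $m$ families of weights that satisfy the assumptions uniformly.

*Proof:* Let $\mathcal K$ be the set of vectors $w$ that satisfy the first two conditions. Let $e'$ be the projection of $e$ onto the kernel of $A_S^T$. Each $a_j^Te'$ has variance at most one, so Šidák's inequality gives
$$\mathbb P(e'\in\mathcal K)\ge\prod_j(1-n^{-\omega_j^2})\ge e^{-2D}.$$
The lower tail bound for $\mathrm{dist}(e',\mathcal K)$ then shows that its mean is at most $2\sqrt D$. Thus $\mathbb E\,\mathrm{dist}(e,\mathcal K)\le2\sqrt D+\sqrt k$, and the upper tail bound gives the decomposition.

Multiplying the weights by $1+\epsilon$ divides $D$ by at least $n^{2\epsilon\omega^2}$. If $D\le n^{1+o(1)}$, we may therefore let $\epsilon\to0$ so slowly that the new remainder has norm $o(\sqrt n)$. By (14),
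$$e^TAz\le(1+\epsilon)\tau\sum_{j\notin S}\omega_j|z_j|+o(n).$$
Now (17) follows from (15), and the last claim from a union bound. □

## 5 Upper bounds

**Theorem 1:** Assume that $u_0\le u_1$ or that $\mu<1/2$. For admissible pairs, w.h.p.,
$$\|x^*-x_o\|_\infty\le(\Gamma+o(1))\,U .$$

*Proof:* Suppose first that $u_0\le u_1$, and take $\omega_j=u_1(1-|c_j|)$. Splitting the sum according to (12) gives
$$D\le n^{\lambda+\mu-(1-c)^2u_1^2+o(1)}+n^{1+\lambda-u_1^2+o(1)}\le n^{1+o(1)} .$$
By (17), (14) and (15), we have $\rho/u_1\le t\rho+o(1)$.

Consider a limit point $(\bar t,\bar\rho)$ of the bounded pair $(t,\rho)$ on the events where these estimates hold. If $\bar\rho>0$, then $1/u_1\le\bar t\le1/u_0$, so $\bar t\bar\rho=\bar t(1-\eta\bar t)\le\Gamma$. If $\bar\rho\le0$, then $\bar t>0$ and $\bar t\bar\rho\le0$. Hence $\Delta\le(\Gamma+o(1))\Lambda$, and (11) gives the result.

Suppose now that $u_1<u_0$ and $\mu<1/2$. We can then fix $0<\delta<1-c$ such that
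$$\lambda+\mu-\lambda(1-c-\delta)^2\le1,\qquad\lambda+2\mu-\lambda(1-\delta)^2\le1 .$$
For each index $i$, let $J_i=\{j\notin S,\ j\neq i:\ |a_i^Ta_j|>M/\tau\}$. By tightness, $|J_i|\le L\tau^2/M^2=n^{\lambda+2\mu+o(1)}$. Take the weights
$$\omega_j=u_0\big(1-|c_j|-\delta\,1_{\{j\in J_i\}}\big).$$
The sets $J_o$, $J_i\setminus J_o$ and the remaining indices each contribute at most $n^{1+o(1)}$ to $D$. Thus (17) gives, for all $i$ at once,
$$B-\delta\|z_{J_i}\|_1\ge(\rho_+/u_0-o(1))\Lambda .$$
On the other hand, $B\le(\rho_+/u_0+o(1))\Lambda$ by (14) and (15), because $\rho<0$ implies $t>0$. Therefore $\|z_{J_i}\|_1=o(\Lambda)$. By (10) and (16),
$$|z_i|\le kM\|z\|_\infty+M\|z_{J_i}\|_1+\frac M\tau\|z\|_1+O(\tau)=kM\|z\|_\infty+o(M\Lambda).$$
Taking the maximum over $i$ gives $\|z\|_\infty=o(M\Lambda)$. □

For larger $h$, Lemma 2 also gives information on smaller scales.

**Theorem 2:** Assume that $\eta^2\ge1+\lambda-\mu$. For admissible pairs, w.h.p., $\|x^*-x_o\|_\infty\le\sigma n^{\beta+o(1)}$.

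*Proof:* The bound $n^{1-\mu+o(1)}$ is contained in (16). For the other one, put $\beta'=(\lambda-(1-c)^2\eta^2)_+$ and take $\omega_j=(1-1/\tau)(1-|c_j|)h/\tau$. By (12) and the assumption on $\eta$,
$$D\le n^{\lambda+\mu-(1-c)^2\eta^2+o(1)}+n^{1+\lambda-\eta^2+o(1)}\le n^{\mu+\beta'+o(1)}.$$
The decomposition in Lemma 2 gives $e^TAz\le(1-1/\tau)hB+\|r\|_2\|Az\|_2$. With (9) and (13), this becomes
$$\|Az\|_2^2+\frac h\tau B\le(\|r\|_2+h\|d_o\|_2)\|Az\|_2 .$$
Hence $(h/\tau)B\le\frac14(\|r\|_2+h\|d_o\|_2)^2\le n^{\mu+\beta'+o(1)}$. Since $h/\tau\to\eta>0$ and $\|z_{S^c}\|_1=O(B)$, relation (10) gives
$$(1-kM)\|z\|_\infty\le M\|z_{S^c}\|_1+O(\tau)\le n^{\beta'+o(1)}.\qquad\square$$

## 6 An extremal dictionary

We now build a random union of $L$ orthonormal bases. It depends on a parameter $\nu$ with $\mu<\nu\le\lambda+\mu$ and has three kinds of columns.

⋄ *The core.* Let $q=\lceil\log n\rceil$ and $p=q\lfloor k/q\rfloor\sim k$. Take $p$ unit vectors $a_i$, $i\in S'$, divided into $q$ classes of equal size, with inner product $0$ within a class and $-M$ between classes. This is a variant of the usual extremal configuration for (1). The Gram matrix $G$ is diagonally dominant, so the vectors exist and $G^{-1}$ has norm at most $2$ on $\ell_\infty$. Also $G\mathbf 1=\theta\mathbf 1$ with $\theta\to1-\kappa$. Let $V$ be the span of the core, and put
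$$\bar d=\theta^{-1}\sum_{i\in S'}a_i,\qquad y=M\bar d .$$
Then $a_i^T\bar d=1$ on $S'$, $\|\bar d\|_2^2=p/\theta$, $y^T\bar d\to c$ and $\|y\|_2^2\sim cM$.

⋄ *The cheap columns.* Since $p\|y\|_2^2\to\kappa c<1$, there are $p$ vectors in $V^\perp$ with Gram matrix $I-\|y\|_2^2\mathbf{11}^T$. Apply to this group $\min(\lfloor n^{\nu-\mu}\rfloor,\lfloor L/2\rfloor)$ independent Haar orthogonal transformations of $V^\perp$. This yields vectors $f_j$, $j\in T$, with $|T|=n^{\nu+o(1)}$. Set $a_j=y+f_j$. Within each group, these columns are orthonormal.

⋄ *The remaining columns.* Complete each class and each group to an orthonormal basis of $\mathbb R^n$, uniformly at random and independently. Add independent Haar bases until there are $L$ bases in all.

A uniform unit vector in a space of dimension at least $n/2$ has inner product $O(\tau/\sqrt n)=o(M)$ with a given unit vector, except with probability $m^{-3}$. So w.h.p. every inner product between a remaining column and another column is $o(M)$. Cheap columns from different groups have inner product $(c+o(1))M$, and a cheap column has inner product exactly $M$ with each core column. The coherence is therefore $M$ w.h.p.

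Choose $i_0\in S'$. Let $x_o$ be equal to a constant $X>0$ on $S=S'\setminus\{i_0\}$ and to zero elsewhere. If $x^*$ is positive on $S$, then (7) gives $a_i^Td=1$ on $S$. In that case $y^Td\ge(p-2)M/\theta$, and
$$f_j^Td\le1-c+o(1)\quad\text{for all } j\in T. \tag{18}$$

The probabilities below refer to $A$ and $e$ jointly. By Fubini's theorem, the conclusions then hold w.h.p. in $e$ for a suitable deterministic choice of $A$.

**Lemma 3:** Fix $\alpha>0$ with $\alpha^2<\nu-\mu$. Let $v$ be the normalized projection of $e$ onto $V^\perp$, and let $J=\{j\in T:\ f_j^Tv>\alpha\tau/\sqrt n\}$. W.h.p., $|J|=n^{\nu-\alpha^2+o(1)}$ and
$$\sum_{j\in J}f_j=\zeta v+\xi,\qquad\zeta\ge\frac{\alpha\tau|J|}{\sqrt n},\qquad\xi^Te=0,\qquad\|\xi\|_2\le\tau\sqrt{|J|}. \tag{19}$$

*Proof:* Condition on $e$. Each $f_j$ is uniform on a sphere of radius $1-o(1)$ in dimension $n-p$. A coordinate on the unit sphere has density proportional to $(1-s^2)^{(n-p-3)/2}$, so $\mathbb P(j\in J)=n^{-\alpha^2+o(1)}$. The groups are independent and have size $p$. Hence $\mathrm{Var}|J|\le p\,\mathbb E|J|=o((\mathbb E|J|)^2)$, and $|J|\sim\mathbb E|J|$ w.h.p.

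Let $\xi$ be the part of the sum that is orthogonal to $v$. It lies in $V^\perp$, so $\xi^Te=0$. The bound on $\zeta$ follows from the definition of $J$.

The contributions of the groups to $\xi$ are independent. They are centered, by invariance under the orthogonal map of $V^\perp$ that fixes $v$ and negates its complement. The Gram matrix of a group is at most $I$, so the squared norm of its contribution is at most the number of its indices in $J$. Thus $\mathbb E\|\xi\|_2^2\le\mathbb E|J|$, and Markov's inequality completes the proof. □

**Theorem 3:** Let $\max(u_0,\eta)<u\le u_1$ and $\epsilon>0$. Take $\nu=1+(1-c)^2u^2$ and $X\ge(\Gamma+\epsilon)U$. Then w.h.p.
$$x^*_i-x_{o,i}=-\Big(\frac{u-\eta}{u^2}+o(1)\Big)U\quad\text{for all } i\in S' .$$

*Proof:* By Theorem 1, $x^*$ is positive on $S$, so (18) holds.

We first bound $t$. Apply Lemma 3 with $\alpha<(1-c)u$, so that $|J|$ exceeds $n$ by a power of $n$. Since $\|d\|_2\le\sqrt n$,
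$$\zeta\,v^Td\le(1-c+o(1))|J|+\tau\sqrt{n|J|}=(1-c+o(1))|J| .$$
The component of $e$ in $V$ contributes $O(\sqrt{nk})=o(\Lambda)$ to $d^Te$. By (19), $t\le(1-c)/\alpha+o(1)$. Letting $\alpha\uparrow(1-c)u$ gives
$$t\le1/u+o(1),\qquad\rho\ge1-\eta/u-o(1).$$
In particular, $\rho$ is bounded below by a positive constant.

Let $P\Lambda$ and $Q\Lambda$ be the $\ell_1$ norms of the positive and negative parts of $z_T$. Let $R\Lambda$ be the $\ell_1$ norm of $z$ on the remaining columns. By (16), $P$, $Q$ and $R$ are bounded. One has
$$\Delta\ge\sum_{i\in S'}z_i+\sum_{j\notin S'}|z_j|=\bar d^{\,T}Az+\sum_{j\notin S'}\big(|z_j|-(a_j^T\bar d)z_j\big).$$
Here $\bar d^{\,T}Az=o(\Lambda)$ by (14), while $a_j^T\bar d$ is $c+o(1)$ on $T$ and $o(1)$ on the remaining columns. With (15), this gives
$$(1-c)P+(1+c)Q+R\le t\rho+o(1)\le\rho/u+o(1). \tag{20}$$

Now use (17) with weight $(1-c)u$ on $T$ and weight $u_0$ elsewhere. These weights give $D\le n^{1+o(1)}$, and the index $i_0$ is negligible by (16). Hence
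$$\rho/u\le(1-c)(P+Q)+(u_0/u)R+o(1). \tag{21}$$
Since $c>0$ and $u_0<u$, (20) and (21) force $Q=o(1)$ and $R=o(1)$. All their inequalities are then equalities up to $o(1)$. Thus $t=1/u+o(1)$ and
$$(1-c)P=\frac{u-\eta}{u^2}+o(1).$$
Finally, the equations (10) for $i\in S'$ read $Gz_{S'}=-M\Lambda P\,\mathbf 1+o(M\Lambda)$ in $\ell_\infty$. Therefore $z_i=-M\Lambda(P+o(1))/(1-\kappa)$ on $S'$. The result follows from $(1-\kappa)(1-c)=1-2\kappa$. □

**Theorem 4:** Assume that $\eta^2\ge1+\lambda-\mu$ and $\beta>0$. Take $\nu=\lambda+\mu$ and $X=\sigma n$. Then w.h.p. $\|x^*-x_o\|_\infty\ge\sigma n^{\beta-o(1)}$.

*Proof:* By (16), $x^*$ is positive on $S$, so (18) holds. Since $\beta>0$, we may apply Lemma 3 with $(1-c)\eta<\alpha<\sqrt\lambda$. From $Az=e-hd$, (18) and (19),
$$(\zeta v+\xi)^TAz\ \ge\ \zeta\,v^Te-h(1-c+o(1))|J|\ \ge\ \zeta\sqrt n\,\Big(1-\frac{(1-c)\eta}\alpha-o(1)\Big).$$
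Also $\|\xi\|_2/\zeta\le\alpha^{-1}\sqrt{n/|J|}$. By the Cauchy–Schwarz inequality, there is a constant $\delta>0$ such that
$$\|Az\|_2^2\ge\delta\min(n,|J|)=n^{\mu+\min(1-\mu,\ \lambda-\alpha^2)+o(1)}. \tag{22}$$

Next use the decomposition in Lemma 2 with $\omega_j=h/\tau$. By the assumption on $\eta$, $\|r\|_2^2\le n^{\mu+o(1)}$, which is negligible compared with (22). Relations (9) and (8) give
$$\|Az\|_2^2\le\|r\|_2\|Az\|_2+h\|z_{S^c}\|_1-h\Delta\le\|r\|_2\|Az\|_2+h\|z_S\|_1 .$$
Thus $hk\|z\|_\infty\ge(1-o(1))\|Az\|_2^2$. It remains to insert (22) and let $\alpha\downarrow(1-c)\eta$. □

The four theorems together determine the worst case.

**Corollary 1:** Assume (4).

1) If $u_0<u_1$, or if $u_1<u_0$ and $\mu<1/2$, then $W=(\Gamma+o(1))U$.

2) If $\eta^2\ge1+\lambda-\mu$, then $W=\sigma n^{\beta+o(1)}$.

Both statements remain true if $A$ is restricted to unions of orthonormal bases.

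*Proof:* If $\Gamma>0$, it is the supremum of $(u-\eta)/u^2$ over the values of $u$ allowed in Theorem 3. Together with Theorem 1, this proves 1).

For 2), only the lower bound when $\beta=0$ is missing. Fix an admissible union of bases. Consider the three vectors $x_o$ whose first component is $0$ or $\pm1/10$ and whose other components vanish. The three sets of observations $b$ on which the error is below $1/20$ are disjoint. The three laws of $b$ are within $1/20$ of $N(0,I)$ in total variation. One of the sets therefore has probability less than $1/2$ under its own law, and $W\ge1/20$. □

*Remark:* Take $m=n^2$, $\kappa=1/3$ and $M=n^{-1/2}\log n$, which is within a logarithmic factor of the smallest possible coherence. The worst-case error is asymptotic to $3\sigma\sqrt{(n\log n)/2}$ for (LP). It is still $\sigma n^{1/2+o(1)}$ for $h=\sigma\sqrt{2\log m}$, and it falls to $\sigma n^{o(1)}$ for $h=2\sigma\sqrt{\log m}$.

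## 7 Thresholding the linear program

We return to the first proposal of [1]. Let $h=0$, and denote by $W_0$ the right-hand side of (2).

**Corollary 2:** Assume (4) and $\lambda c(2-c)>1-\mu$, and fix $0<\epsilon<1$.

1) For every admissible pair whose non-zero amplitudes are at least $(2+\epsilon)W_0$, thresholding the optimum of (LP) at $(1+\epsilon/2)W_0$ recovers the support and signs w.h.p.

2) There are admissible pairs, with $A$ a union of orthonormal bases and all non-zero amplitudes equal to $(2-\epsilon)W_0$, for which w.h.p. no threshold recovers the support.

*Proof:* Here $\Gamma U\sim W_0$, so 1) follows from Theorem 1.

For 2), apply Theorem 3 with $u$ so close to $u_0$ that $u_0/u>1-\epsilon/2$. On $S$, the components of $x^*$ equal $(2-\epsilon-u_0/u+o(1))W_0$. The spurious component $x^*_{i_0}$ has absolute value $(u_0/u+o(1))W_0$, which is larger. □

On the same dictionaries, (QP) with a large enough $h$ recovers the signs from amplitudes $O(\sigma\sqrt{\log m})$ [6].

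*Remark:* The error of (LP) can be polynomially large below the transition as well. If $\mu<\lambda c(2-c)\le1-\mu$, then
$$W\ge\sigma L^{c(2-c)-o(1)} .$$
To see this, take $2\mu<s<\mu+\lambda c(2-c)$ and $n'=\lfloor n^s\rfloor$. In dimension $n'$ the exponents in (4) are $\lambda/s$ and $\mu/s<1/2$, and they lie above the transition. Theorem 3 gives an error $\sigma n^{s-\mu+o(1)}$ there. Form the direct sum with $L$ Haar bases of $\mathbb R^{n-n'}$. The resulting pair is admissible w.h.p., and (LP) separates into two blocks. Finally let $s\uparrow\mu+\lambda c(2-c)$.

## 8 Conclusions

Without noise, condition (1) makes (LP) and (QP) succeed however many columns the dictionary has. In Gaussian noise the number of columns matters polynomially, even for unions of orthonormal bases and for an arbitrarily small fixed value of $kM$.

In the regime (4), and above the redundancy given by $(m/n)^{c(2-c)}=Mn$, the two programs proposed in [1] have the same worst-case error (2) if $h=O(\sigma)$. Among parameters with $\eta^2\ge1+\lambda-\mu$, the worst-case error of (QP) is $\sigma n^{o(1)}$ if and only if
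$$h\ge(1-o(1))\,\frac{1-\kappa}{1-2\kappa}\,\sigma\sqrt{2\log(m/n)} .$$

We have not determined the exact order of the error of (LP) below the transition, nor the constant at the transition itself. Frames of bounded redundancy, such as pairs of orthonormal bases, lie outside (4) and are not covered.
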